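# Optimal regret for Riemannian Adam-type algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian variants of Adam are run with a constant momentum parameter $\beta_1$, yet their known regret bounds are sublinear only if $\beta_1\to0$. These bounds also contain a curvature factor $\zeta$ whose necessity has been open, even without momentum. We resolve both questions on Hadamard manifolds. With one subgradient per round, the minimax regret is of order $\sqrt{\zeta T}$ for geodesically convex losses and $\zeta+\log T$ for strongly convex losses. Both rates are attained with any constant $\beta_1<1$. The second improves the best known bound $\zeta\log T$. The lower bounds hold for randomized learners and i.i.d. losses.

## 1 Introduction

RAMSGrad and RAdamNC (Bécigneul & Ganea, 2019) carry Adam-type updates over to products of Riemannian manifolds, with hyperbolic embeddings as a main application. They keep a moving average of past gradients and transport it along with the iterate. Implementations fix the averaging parameter, usually at $\beta_1=0.9$ (Kochurov et al., 2020). For this choice, the available regret bound grows like $T^{3/2}$.

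It is also unclear which bound one should aim for. On a domain of diameter $D$ with curvature at least $-\kappa$, let
$$\zeta=\sqrt\kappa D\coth(\sqrt\kappa D).$$
Riemannian online gradient descent has regret $O(GD\sqrt{\zeta T})$ for $G$-Lipschitz convex losses, and $O(\zeta G^2\mu^{-1}\log T)$ for $\mu$-strongly convex ones. The known lower bound $\Omega(GD\sqrt T)$ does not involve $\zeta$ (Wang et al., 2023). Since $\zeta$ grows linearly with the diameter, this gap is unbounded.

**Our contributions.** We prove data-dependent $O(GD\sqrt{\zeta T})$ regret bounds for RAMSGrad and RAdamNC with constant $\beta_1$. For strongly convex losses, we obtain $O(G^2\mu^{-1}(\zeta+\log T))$, which is new even for $\beta_1=0$. We then show that no first-order learner improves on either rate. To our knowledge, these are the first matching bounds in terms of curvature for this problem.

We also show that the rate of the Riemannian stochastic subgradient method is optimal, and that the worst-case costs of momentum and curvature multiply.

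### 1.1 Problem setup

In round $t$, the learner picks $x_t\in\mathcal X$ and suffers $f_t(x_t)$. A *first-order* learner then observes only $f_t(x_t)$ and one subgradient $g_t$ at $x_t$. Its regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^Tf_t(u).$$

> **Assumption 1.**
> ▷ $M=M_1\times\dots\times M_k$, where each $M_i$ is a Hadamard manifold with sectional curvature in $[-\kappa_i,0]$.
> ▷ $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k$, where $\mathcal X_i\subset M_i$ is compact and convex with diameter $D_i>0$.
> ▷ $f_t$ is convex and $G$-Lipschitz on $\mathcal X$, $g_t\in\partial f_t(x_t)$, and $\|g_t\|\le G$.

Convexity is always geodesic, and $\beta_1,\beta_2\in[0,1)$. We write $g_{t,i}$ for the component of $g_t$ in factor $i$, and omit $i$ when working with one factor. A subgradient satisfies
$$f_t(u)\ge f_t(x_t)+\langle g_t,\log_{x_t}u\rangle+\tfrac\mu2d(x_t,u)^2\qquad(u\in\mathcal X),\tag{1}$$
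where $\mu\ge0$ is the modulus of strong convexity.

### 1.2 Preliminaries

Fix one factor. Let $\zeta(r)=\sqrt\kappa r\coth(\sqrt\kappa r)$, extended by continuity, so that $\zeta=\zeta(D)$. This function is nondecreasing and satisfies
$$\max\{1,\sqrt\kappa r\}\le\zeta(r)\le1+\sqrt\kappa r.$$
Let $\Pi$ be the nearest-point projection onto $\mathcal X$. We use three standard facts.

* **(F1)** $d(\exp_xv,u)^2\le d(x,u)^2-2\langle v,\log_xu\rangle+\zeta(d(x,u))\|v\|^2$ (Zhang & Sra, 2016).
* **(F2)** The function $\frac12d(\cdot,u)^2$ has gradient $-\log_xu$ at $x$. Its Hessian there has eigenvalues in $[1,\zeta(d(x,u))]$ (Hessian comparison; Lee, 2018, Ch. 11).
* **(F3)** $d(\Pi y,u)\le d(y,u)$ for $u\in\mathcal X$, and the distance to a closed convex set is a convex function (Bačák, 2014, Ch. 2).

We denote by $\mathbb H^n_\kappa$ the $n$-dimensional hyperbolic space of curvature $-\kappa$.

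## 2 Related work

### 2.1 Momentum

In Euclidean space, the AMSGrad analysis of Reddi et al. (2018) needs a decaying $\beta_1$. Alacaoglu et al. (2020) removed this requirement by writing the gradient in terms of two consecutive momentum vectors before using the projection inequality. Identity (4) below is their decomposition with a transport inserted.

On manifolds, Bécigneul & Ganea (2019) follow the argument of Reddi et al. and inherit the decaying schedule. Sakai & Iiduka (2020) allow constant parameters, but their bound on the average error then has a nonvanishing term that grows with $\beta_1$. Neither result gives sublinear regret for the parameters in use.

### 2.2 Curvature

The factor $\zeta$ goes back to Zhang & Sra (2016). The online bounds quoted above are due to Wang et al. (2023). The recent account *Riemannian Online Learning* (2026) records the same upper and lower bounds.

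Curvature-free regret is known under other conditions. Roux et al. (2025) use implicit updates, which need more of $f_t$ than one subgradient. Sahinoglu & Shahrampour (2025) assume horospherical convexity, which is stronger than geodesic convexity.

On the side of lower bounds, Hamilton & Moitra (2021) used exponential volume growth to rule out acceleration with a noisy oracle. Our Proposition 1 uses volume growth in a similar way. Criscitiello & Boumal (2023) study the minimization of a single function with an exact oracle. They match the $\zeta/\varepsilon^2$ complexity of subgradient descent for a restricted class of algorithms, and prove weaker bounds in general.

Their hard function adds distances to half-spaces to the distance from the minimizer, and our losses are modelled on it. We draw a fresh hyperplane in each round and use rotational invariance, as in Euclidean lower bounds for randomized methods (Woodworth & Srebro, 2016). This covers every first-order learner in the online and stochastic settings. It does not settle their question for a single function with an exact oracle.

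## 3 Main results

### 3.1 Where the standard analysis breaks

On each factor, all our algorithms take the form
$$m_t=\beta_1\Gamma_{t-1}m_{t-1}+(1-\beta_1)g_t,\qquad x_{t+1}=\Pi\big(\exp_{x_t}(-\eta_tm_t)\big).\tag{2}$$
Here $m_0=0$, and $\Gamma_t$ is parallel transport along the geodesic from $x_t$ to $x_{t+1}$.

Fix $u\in\mathcal X$ and put $A_t=-\log_{x_t}u$ and $r_t=d(x_t,u)$. By (1), it is enough to bound $\sum_t\langle g_t,A_t\rangle$. Facts (F1) and (F3) give
$$\langle m_t,A_t\rangle\le\frac{r_t^2-r_{t+1}^2}{2\eta_t}+\frac{\eta_t}2\zeta(r_t)\|m_t\|^2.\tag{3}$$
The existing proof expands $m_t$ on the left and applies Young's inequality to $\beta_1\langle\Gamma_{t-1}m_{t-1},A_t\rangle$. This produces $\beta_1r_t^2/(2\eta_t)$, which sums to order $T^{3/2}$. That step uses only the length of the transported momentum, and ignores its direction.

### 3.2 A key lemma

**Lemma 1.** *For any vectors $g_t$ and steps $\eta_t>0$, the iterates (2) satisfy*
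$$\sum_{t=1}^T\langle g_t,A_t\rangle=\sum_{t=1}^T\langle m_t,A_t\rangle+\frac{\beta_1}{1-\beta_1}\Big(\langle m_T,A_T\rangle+\sum_{t=1}^{T-1}\langle m_t,A_t-\Gamma_t^*A_{t+1}\rangle\Big),\tag{4}$$
*where $\Gamma_t^*$ is the adjoint of $\Gamma_t$. Moreover,*
$$\|A_t-\Gamma_t^*A_{t+1}\|\le\zeta(\max\{r_t,r_{t+1}\})\,\eta_t\|m_t\|.\tag{5}$$

In flat space, the difference in (5) equals $x_t-x_{t+1}$ and the comparator cancels. On a manifold it does not cancel. However, $A_t$ is the gradient of $\frac12d(\cdot,u)^2$, so parallel transport turns the difference into an integral of a Hessian. Momentum therefore adds terms of the kind already present in (3), with the same single power of $\zeta$.

### 3.3 RAMSGrad

RAMSGrad runs (2) on factor $i$ with $v_{0,i}=0$, $\hat v_{0,i}=\epsilon>0$, and
$$v_{t,i}=\beta_2v_{t-1,i}+(1-\beta_2)\|g_{t,i}\|^2,\qquad\hat v_{t,i}=\max\{\hat v_{t-1,i},v_{t,i}\},\qquad\eta_{t,i}=\frac{\alpha}{\sqrt{t\,\hat v_{t,i}}}.$$
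Write $S_i=\big(\sum_{t\le T}\|g_{t,i}\|^2\big)^{1/2}$.

**Theorem 1.** *Under Assumption 1, RAMSGrad satisfies*
$$\mathrm{Reg}(T)\le\sum_{i=1}^k\left[\frac{D_i^2\sqrt{T\hat v_{T,i}}}{2\alpha}+\Big(\frac{2\alpha\zeta_i}{(1-\beta_1)\sqrt{1-\beta_2}}+\frac{D_i}{\sqrt{1-\beta_1}}\Big)S_i\right].$$

Compared with Bécigneul & Ganea (2019), the term that forced $\beta_1\to0$ is gone. So are their factor $\sqrt{1+\log T}$ and their condition $\beta_1<\sqrt{\beta_2}$. For $k=1$, $\epsilon\le G^2$ and fixed $\beta_1,\beta_2$, the choice $\alpha=D/\sqrt\zeta$ gives regret $O(GD\sqrt{\zeta T})$.

*Proof sketch.* Insert (3) and (5) into (4). The distances telescope because the steps are nonincreasing, and $\sum_t\eta_t\|m_t\|^2\le\sum_t\eta_t\|g_t\|^2$. Appendix A contains the full proofs. ∎

### 3.4 RAdamNC

RAdamNC runs (2) with $\eta_{t,i}=\alpha\big(\epsilon+\sum_{s\le t}\|g_{s,i}\|^2\big)^{-1/2}$.

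**Theorem 2.** *Under Assumption 1, RAdamNC satisfies*
$$\mathrm{Reg}(T)\le\sum_{i=1}^k\Big(\frac{D_i^2}{2\alpha}+\frac{2\alpha\zeta_i}{1-\beta_1}+\frac{D_i}{\sqrt{1-\beta_1}}\Big)\sqrt{\epsilon+S_i^2}.$$

For $k=1$ and $\alpha=\frac D2\sqrt{(1-\beta_1)/\zeta}$, the bound is at most $3D\sqrt{\zeta(\epsilon+S^2)/(1-\beta_1)}$.

### 3.5 Strongly convex losses

Let $N=\mu^2D^2T/G^2$.

**Theorem 3.** *Let Assumption 1 hold with $k=1$, and let every $f_t$ be $\mu$-strongly convex. Run (2) with*
$$\eta_t=\frac2{\mu(t+t_0)},\qquad t_0=\frac{12\,\zeta G^2}{(1-\beta_1)\mu^2D^2}.$$
*Then*
$$\mathrm{Reg}(T)\le\frac{G^2}{(1-\beta_1)\mu}\big(8\zeta+2\log(1+N)\big).$$

The bound of Wang et al. (2023) multiplies $\log T$ by $\zeta$. Here the curvature term does not grow with $T$.

*Proof sketch.* In (3) and (5), curvature enters through $\zeta(r_t)\le1+\sqrt\kappa r_t$. We spend half of the strong convexity on telescoping. The other half absorbs the terms $\eta_t\sqrt\kappa r_t$, and leaves a summable remainder of order $\eta_t^2$. ∎

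### 3.6 Matching lower bounds

**Theorem 4.** *Let $\kappa,D,G>0$ and $T\ge1$. Let $\mathcal X$ be a ball of diameter $D$ in $\mathbb H^n_\kappa$, where*
$$n\ge2T+(32T)^3\big(\cosh^2(\sqrt\kappa D)+2T\big).\tag{6}$$
*For every first-order learner, possibly randomized, the following hold.*

*(a) There are i.i.d. losses satisfying Assumption 1 for which*
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{GD}{20}\min\{T,\sqrt{\zeta T}\}.$$

*(b) If $0<\mu\le G/(2D)$ and $N\ge\zeta$, there are i.i.d. $\mu$-strongly convex losses satisfying Assumption 1 for which*
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{G^2}{80\mu}(\zeta+\log N).$$

Thus, for fixed $\beta_1,\beta_2$, the dimension-free rates of Theorems 1–3 are optimal up to constants. The losses are almost surely differentiable at the played points, so the result does not rely on an unfavourable choice of subgradients.

*Proof sketch.* Hide $u$ uniformly on the boundary of $\mathcal X$. For (a), the loss is $\varepsilon\,d(x,u)$ plus the distance to a random hyperplane through $u$. In high dimension, the gradient of the second term is close to a fresh random direction, and it masks the first. Let $\rho$ be the distance from $u$ to the totally geodesic subspace spanned by the observations. Each round decreases $\log\sinh\rho$ by at most about $\varepsilon^2/2$. Halving $\rho$ therefore takes order $\zeta/\varepsilon^2$ rounds, and each of them costs order $\varepsilon D$. ∎

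**Remark 1.** The feedback matters. A learner who sees all of $f_t$ can minimize $f_t+d(\cdot,x_t)^2/(2\eta)$ over $\mathcal X$ to get $x_{t+1}$ (cf. Roux et al., 2025). This objective is $1/\eta$-strongly convex and $f_t$ is $G$-Lipschitz, so
$$f_t(x_t)-f_t(u)\le\frac{r_t^2-r_{t+1}^2}{2\eta}+\frac{\eta G^2}2.$$
Tuning $\eta$ gives regret at most $GD\sqrt T$. For $T\ge\zeta$, Theorem 4 therefore separates first-order feedback from full information by a factor of order $\sqrt\zeta$. In Euclidean space, the two have the same minimax rate.

## 4 Extensions

### 4.1 Stochastic optimization

The proof of Theorem 4(a) bounds each round separately. Regard $x_T$ as the output of a method that has queried $T-1$ independent samples once each, and let $F=\mathbb Ef_t$. Then some instance has
$$\mathbb EF(x_T)-\min_{\mathcal X}F\ge\frac{GD}{20}\min\{1,\sqrt{\zeta/T}\}.$$
This matches the $O(GD\sqrt{\zeta/T})$ rate of the stochastic subgradient method of Zhang & Sra (2016).

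### 4.2 The hyperbolic plane

The dimension in (6) is exponential in $\zeta$. Against deterministic learners, two dimensions suffice. In the next two statements, $\mathcal X$ is a ball of diameter $D$ in $\mathbb H^2_\kappa$, and the adversary chooses the losses and subgradients subject to Assumption 1.

**Proposition 1.** *Every deterministic first-order learner has worst-case regret at least $\frac{GD}{300}\min\{T,\sqrt{\zeta T}\}$.*

One might hope that the costs of curvature and momentum only add. For constant steps, they multiply.

**Proposition 2.** *There is an absolute constant $c>0$ with the following property. If $T\ge4\zeta/(1-\beta_1)$, then method (2), started at the centre of $\mathcal X$ with any constant step $\eta>0$, has worst-case regret at least*
$$c\,GD\sqrt{\zeta T/(1-\beta_1)}.$$

By Lemma 2 in the appendix, a tuned constant step attains this order.

### 4.3 Other transports and positive curvature

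Suppose that $\Gamma_t$ is replaced by a linear map $\mathcal T_t$ with $\|\mathcal T_t\|\le1$ and $\|\mathcal T_t-\Gamma_t\|\le C\,d(x_t,x_{t+1})$. Identity (4) holds for any linear maps, and the right side of (5) grows by at most $CD\eta_t\|m_t\|$. The remaining steps use only $\|\mathcal T_t\|\le1$. Hence Theorems 1 and 2 hold with $\zeta_i+CD_i$ in place of $\zeta_i$.

These two theorems also hold on complete factors with curvature in $[-\kappa,K]$, $K>0$, provided that
$$D+\max_t\eta_t\|m_t\|<\varrho:=\min\{\operatorname{inj}M,\ \pi/(2\sqrt K)\}.$$
The step lengths are at most $\alpha$ for RAdamNC and $\alpha/\sqrt{1-\beta_2}$ for RAMSGrad.

To see this, note that (F1) needs only the lower curvature bound. Within distance $\varrho$ of $u$, the Hessian in (F2) is nonnegative and has the same upper bound. Finally, let $x_{t+1}$ be a point of $\mathcal X$ nearest to $y=\exp_{x_t}(-\eta_tm_t)$. Optimality gives $\langle\log_{x_{t+1}}y,\log_{x_{t+1}}u\rangle\le0$. Along the geodesic from $x_{t+1}$ to $y$, the function $d(\cdot,u)^2$ is then convex with nonnegative initial slope. This gives the projection inequality in (F3).

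## A Proofs

Throughout, $B=1/(1-\beta_1)$, so that $\beta_1/(1-\beta_1)=B-1$.

*Proof of Lemma 1.* By (2), $g_t=Bm_t-(B-1)\Gamma_{t-1}m_{t-1}$. Pairing with $A_t$, summing, and using $m_0=0$ gives
$$\sum_{t=1}^T\langle g_t,A_t\rangle=B\sum_{t=1}^T\langle m_t,A_t\rangle-(B-1)\sum_{t=1}^{T-1}\langle m_t,\Gamma_t^*A_{t+1}\rangle.$$
This rearranges to (4).

Let $\gamma:[0,1]\to\mathcal X$ be the geodesic from $x_t$ to $x_{t+1}$. By (F2), the covariant derivative of $-\log_{\gamma(s)}u$ has norm at most $\zeta(d(\gamma(s),u))\,d(x_t,x_{t+1})$. By (F3),
$$d(\gamma(s),u)\le\max\{r_t,r_{t+1}\},\qquad d(x_t,x_{t+1})\le\eta_t\|m_t\|.$$
Integrating in a parallel frame along $\gamma$ gives (5). ∎

### A.1 Proofs for RAMSGrad and RAdamNC

**Lemma 2.** *On one factor, if $\eta_t$ is nonincreasing, then*
$$\sum_{t=1}^T\langle g_t,A_t\rangle\le\frac{D^2}{2\eta_T}+B\zeta\sum_{t=1}^T\eta_t\|g_t\|^2+\sqrt B\,DS.$$

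*Proof.* Convexity of the squared norm gives $\|m_t\|^2\le\beta_1\|m_{t-1}\|^2+(1-\beta_1)\|g_t\|^2$. Unrolling this yields $\|m_T\|^2\le S^2/B$. Multiplying it by $\eta_t\le\eta_{t-1}$ and summing yields
$$Q:=\sum_t\eta_t\|m_t\|^2\le\sum_t\eta_t\|g_t\|^2.$$
We now estimate the three terms of (4).

• *The first sum.* By (3), $r_t\le D$ and monotonicity of $\eta_t$, it is at most $D^2/(2\eta_T)+\zeta Q/2$.

• *The boundary term.* It is at most $BD\|m_T\|\le\sqrt B\,DS$.

• *The transport terms.* By (5), they total at most $(B-1)\zeta Q$.

Adding the three estimates proves the claim. ∎

*Proof of Theorems 1 and 2.* Let $u$ minimize the total loss. The logarithm on a product acts factorwise, so (1) gives $\mathrm{Reg}(T)\le\sum_i\sum_t\langle g_{t,i},A_{t,i}\rangle$. Both algorithms have nonincreasing steps, so Lemma 2 applies to each factor.

For $a_t\ge0$, with $0/0=0$, we have (Auer et al., 2002, Lemma 3.5)
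$$\sum_t\frac{a_t}{(\sum_{s\le t}a_s)^{1/2}}\le2\Big(\sum_ta_t\Big)^{1/2}.$$
For RAdamNC, this gives $\sum_t\eta_{t,i}\|g_{t,i}\|^2\le2\alpha S_i$, which proves Theorem 2.

For RAMSGrad, $\hat v_{t,i}\ge(1-\beta_2)\|g_{s,i}\|^2$ for every $s\le t$. Hence $t\hat v_{t,i}\ge(1-\beta_2)\sum_{s\le t}\|g_{s,i}\|^2$, and $\sum_t\eta_{t,i}\|g_{t,i}\|^2\le2\alpha S_i/\sqrt{1-\beta_2}$. This proves Theorem 1. ∎

### A.2 Proof for strongly convex losses

*Proof of Theorem 3.* We have $\|m_t\|\le G$. Along a geodesic of length $D$, the slope of $f_t$ increases by at least $\mu D$ and stays in $[-G,G]$. Hence $\mu D\le2G$. We combine (1), (3), (4) and (5), and bound the resulting terms.

• *The distances.* Since $1/(2\eta_t)=\mu(t+t_0)/4$,
$$\sum_t\frac{r_t^2-r_{t+1}^2}{2\eta_t}-\frac\mu2\sum_tr_t^2\le\frac{\mu t_0D^2}4-\frac\mu4\sum_tr_t^2.$$

• *The terms with $\|m_t\|^2$.* Using $\zeta(r)\le1+\sqrt\kappa r$ and $\eta_t\le2\eta_{t+1}$, they total at most
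$$\frac{G^2}2\sum_{t\le T}\eta_t(1+\sqrt\kappa r_t)+(B-1)G^2\sum_{t<T}\eta_t\big(1+\sqrt\kappa(r_t+r_{t+1})\big)\le BG^2\sum_{t\le T}\eta_t(1+3\sqrt\kappa r_t).$$

• *The boundary term.* It is at most $BGD\le2BG^2/\mu$.

Maximizing over $r_t$ gives
$$3BG^2\sqrt\kappa\,\eta_tr_t-\frac\mu4r_t^2\le\frac{9B^2G^4\kappa\,\eta_t^2}\mu.$$
Also $\sum_t\eta_t^2\le4/(\mu^2t_0)$ and $\sum_t\eta_t\le\frac2\mu\log(1+T/t_0)$. Therefore
$$\mathrm{Reg}(T)\le\frac{\mu t_0D^2}4+\frac{36B^2G^4\kappa}{\mu^3t_0}+\frac{2BG^2}\mu\big(1+\log(1+T/t_0)\big).$$
Since $\kappa D^2\le\zeta^2$, each of the first two terms is at most $3B\zeta G^2/\mu$. We finish by using $\zeta\ge1$ and $T/t_0\le N$. ∎

### A.3 Proofs for the minimax lower bounds

Rescaling distances preserves $\zeta$, $GD$, $G^2/\mu$ and $N$, so from now on $\kappa=1$. Let $\mathcal X$ have centre $o$ and radius $R=D/2$. We will use
$$\Lambda:=\log\frac{\sinh R}{\sinh(R/2)}=\int_{R/2}^R\coth s\,ds\ge\max\{\zeta/4,\ \log2\}.\tag{7}$$

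We work in the hyperboloid model. With $[x,y]=-x_0y_0+\sum_{j=1}^nx_jy_j$,
$$\mathbb H^n=\{x\in\mathbb R^{n+1}:[x,x]=-1,\ x_0>0\},\qquad\cosh d(x,y)=-[x,y],$$
and $o=(1,0,\dots,0)$. The tangent space at $x$ is $\{v:[v,x]=0\}$, with inner product $[\cdot,\cdot]$. The projection onto it is $w\mapsto w+[w,x]x$.

Let $\varphi$ be convex, nondecreasing and differentiable on $[0,\infty)$, with $\varphi(0)=0$ and $\varphi'\le1$ on $[0,D]$. Draw $u$ uniformly from the boundary of $\mathcal X$. Given $u$, draw independent uniform unit tangent vectors $\nu_1,\dots,\nu_T$ at $u$. Define
$$f_t(x)=\frac G2\Big(\varphi(d(x,u))+\operatorname{arcsinh}|[\nu_t,x]|\Big).\tag{8}$$
The second term is the distance to the totally geodesic hyperplane $\{[\nu_t,\cdot]=0\}$, which contains $u$. So $f_t$ is convex, nonnegative and $G$-Lipschitz on $\mathcal X$, and $f_t(u)=0$. Given $u$, the losses are i.i.d.

**Lemma 3.** *Assume (6). For every first-order learner facing (8), with probability at least $7/8$,*
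$$\log\frac{\sinh R}{\sinh r_t}\le\frac18+\frac12\sum_{s<t}\varphi'(r_s)^2\qquad\text{for all }t\le T.$$

*Proof.* By conditioning on its random seed, we may take the learner to be deterministic. We may also take $G=2$. Define linear subspaces of $\mathbb R^{n+1}$ by
$$V_0=\mathbb Ro,\qquad E_t=V_{t-1}+\mathbb Rx_t,\qquad V_t=E_t+\mathbb Rg_t.$$
They all contain $o$. Hence their orthogonal complements lie in $\{x_0=0\}$, and are the same for $[\cdot,\cdot]$ as for the Euclidean inner product.

Let $p_t$ and $q_t$ be the norms of the components of $u$ in $E_t^\perp$ and $V_t^\perp$. Then $q_0=\sinh R$. Write
$$u=\sqrt{1+p_t^2}\;y_t+p_te_t,$$
where $y_t\in E_t\cap\mathbb H^n$ and $e_t\in E_t^\perp$ is a unit vector. Since $x_t\in E_t$, we have $\cosh r_t=\sqrt{1+p_t^2}\,\cosh d(x_t,y_t)$. Thus
$$\sinh r_t\ge p_t.\tag{9}$$

The next three steps form an induction on $t$. The hypothesis is that $q_{t-1}>0$ almost surely and that, given the observations before round $t$, the law of $u$ is invariant under all orthogonal maps fixing $V_{t-1}$ pointwise. This holds for $t=1$.

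• *Effect of the query.* Given the past, $x_t$ is fixed, and the component of $u$ in $V_{t-1}^\perp$ has a uniform direction. Let $c_t$ be the cosine of the angle between the components of $u$ and $x_t$ in $V_{t-1}^\perp$, with $c_t=0$ if $x_t\in V_{t-1}$. Then
$$p_t^2=(1-c_t^2)\,q_{t-1}^2,\qquad\mathbb Ec_t^2\le\frac1{n-2T}.$$
In particular, $p_t>0$ and $x_t\ne u$ almost surely.

• *Effect of the gradient.* Put $\ell_t=[\nu_t,x_t]$, which is almost surely nonzero. Then $f_t$ is differentiable at $x_t$, with
$$g_t=\varphi'(r_t)\,\frac{x_t\cosh r_t-u}{\sinh r_t}+\operatorname{sign}(\ell_t)\,\frac{\nu_t+\ell_tx_t}{\sqrt{1+\ell_t^2}}.$$
Let $P_t$ be the projection onto $W_t=(E_t+\mathbb Re_t)^\perp$. This subspace is tangent at $u$ and has dimension at least $n-2T$. It is orthogonal to both $u$ and $x_t$, so
$$\|P_tg_t\|=\frac{\|P_t\nu_t\|}{\sqrt{1+\ell_t^2}},$$
which is almost surely positive. By (9),
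$$|[g_t,e_t]|\le\varphi'(r_t)+\frac{|[\nu_t,e_t]|}{\sqrt{1+\ell_t^2}}.$$
The component of $g_t$ in $E_t^\perp$ is $[g_t,e_t]e_t+P_tg_t$. Removing this direction from $p_te_t$ gives
$$q_t^2=\frac{p_t^2}{1+\theta_t^2}>0,\qquad\theta_t:=\frac{|[g_t,e_t]|}{\|P_tg_t\|}\le\frac{\varphi'(r_t)\sqrt{1+\ell_t^2}+|[\nu_t,e_t]|}{\|P_t\nu_t\|}.$$

• *Invariance is preserved.* Condition on the past, and let $\mathcal K$ be the group of orthogonal maps fixing $E_t$ pointwise. The law of $Z=(u,\nu_t)$ is $\mathcal K$-invariant. Replacing $Z$ by $OZ$ with $O\in\mathcal K$ leaves $f_t(x_t)$ unchanged, and maps the gradient $g(Z)$ to $Og(Z)$.

We may therefore generate the pair as $OZ$, with $O$ Haar distributed on $\mathcal K$ and independent of $Z$. Given $Z$ and the observation $Og(Z)=g$, the map $O$ is uniform on the coset $\{O\in\mathcal K:Og(Z)=g\}$. This distribution is invariant under left multiplication by the stabilizer of $g$. That stabilizer is the group fixing $V_t$ pointwise, which closes the induction.

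• *Concentration.* Given $u$ and the past, $\nu_t$ is uniform on the unit sphere of an $n$-dimensional tangent space. The projections of $x_t$ and $e_t$ onto that space have squared norms $\sinh^2r_t$ and $1+p_t^2$. Both are at most $\cosh^2D$. Hence
$$\mathbb E\ell_t^2\le\frac{\cosh^2D}n,\qquad\mathbb E[\nu_t,e_t]^2\le\frac{\cosh^2D}n,\qquad\mathbb E\big(1-\|P_t\nu_t\|^2\big)\le\frac{2T}n.$$
Let $\sigma=1/(32T)$. By (6), these three variables and $c_t^2$ each have mean at most $\sigma^3$. By Markov's inequality, all $4T$ of them are at most $\sigma^2$ with probability at least $1-4T\sigma=7/8$. On this event,
$$\log\frac{q_{t-1}^2}{p_t^2}\le\sigma,\qquad\log\frac{p_t^2}{q_t^2}\le\theta_t^2\le\frac{(\varphi'(r_t)+2\sigma)^2}{1-\sigma^2}\le\varphi'(r_t)^2+7\sigma.$$
Summing gives $\log(q_0/p_t)\le4T\sigma+\frac12\sum_{s<t}\varphi'(r_s)^2$. Together with (9), this is the claim. ∎

*Proof of Theorem 4.* It suffices to prove the bounds on average over $u$, since some fixed $u$ then attains them. For the losses (8), $\mathrm{Reg}(T)\ge\frac G2\sum_t\varphi(r_t)\ge0$.

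• *Part (a).* Take $\varphi(r)=\varepsilon r$ with $\varepsilon=\frac12\min\{1,\sqrt{\zeta/T}\}$. The right side in Lemma 3 is at most $\frac18+\frac\zeta8\le\Lambda$. So, with probability at least $7/8$, every $r_t$ is at least $R/2=D/4$. For each $t\le T$,
$$\mathbb E\big[f_t(x_t)-f_t(u)\big]\ge\frac78\cdot\frac G2\cdot\frac{\varepsilon D}4\ge\frac{GD}{20}\min\{1,\sqrt{\zeta/T}\}.$$
Summing over $t$ proves (a).

• *Part (b).* Take $\varphi(r)=\mu r^2/G$. Then $\varphi'\le1$ on $[0,D]$, and $f_t$ is $\mu$-strongly convex by (F2). Put $z=\frac12\sum_{t\le T}\varphi'(r_t)^2$ and $\rho=\min_tr_t$. Then
$$\mathrm{Reg}(T)\ge\frac{G^2}{4\mu}z,\qquad z\ge\frac N2\Big(\frac\rho R\Big)^2.$$
We claim that $z\ge(\zeta+\log N)/16$ on the event of Lemma 3.

If $\rho\ge R/2$, then $z\ge N/8$, and the claim follows from $N\ge\zeta$.

If $\rho<R/2$, then (7) and the monotonicity of $\sinh(s)/s$ give
$$z+\frac18\ge\log\frac{\sinh R}{\sinh\rho}\ge\max\Big\{\frac\zeta4,\ \log\frac R\rho\Big\}.$$
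The first bound gives $\zeta\le8z$. The second gives $N\le2z\,e^{2z+1/4}\le e^{4z}$. Hence $\zeta+\log N\le12z$, and the claim holds.

Taking expectations, $\mathbb E\,\mathrm{Reg}(T)\ge\frac78\cdot\frac{G^2}{64\mu}(\zeta+\log N)$, which proves (b). ∎

### A.4 Proofs for the hyperbolic plane

The map $y\mapsto\langle g,\log_xy\rangle$ need not be convex. However, a convex function can match it at one prescribed point, as in the interpolation results of Criscitiello & Boumal (2023).

**Lemma 4.** *For $x,u\in\mathbb H^2$ and a tangent vector $g$ at $x$, there is a convex $\sqrt2\|g\|$-Lipschitz function $f$ with $f(x)=0$, $g\in\partial f(x)$ and $f(u)=\langle g,\log_xu\rangle$.*

*Proof.* Let $L$ be a complete geodesic through $x$ and $u$. Split $g=g^\parallel+g^\perp$ into parts tangent and normal to $L$. Let $w\in L$ lie at distance $d(x,u)+1$ from $x$ in the direction $-g^\parallel$, or in either direction if $g^\parallel=0$. Set
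$$f=\|g^\parallel\|\big(d(\cdot,w)-d(x,w)\big)+\|g^\perp\|\,d(\cdot,L).$$
Both terms are convex. The first has gradient $g^\parallel$ at $x$ and is affine on the segment from $x$ to $u$. The second vanishes on $L$ and has $g^\perp$ as a subgradient at $x$. Finally, $\|g^\parallel\|+\|g^\perp\|\le\sqrt2\|g\|$. ∎

Normalize $G=\sqrt2$. Suppose that we feed a deterministic learner the values $0$ and any vectors with $\|g_t\|\le1$. For any $u\in\mathcal X$, Lemma 4 supplies admissible losses that produce this feedback and have regret at least $\sum_t\langle g_t,A_t\rangle$. It remains to make this sum large.

*Proof of Proposition 1.* Let $\varepsilon=\frac16\min\{1,\sqrt{\zeta/T}\}$, and draw $u$ uniformly from the boundary circle. Let $\xi_t=A_t/r_t$, or $0$ if $r_t=0$. Under the law $P$, draw $g_t$ from the unit circle at $x_t$ with density $1+2\varepsilon\langle g,\xi_t\rangle$ relative to the uniform distribution. Then
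$$\mathbb E\langle g_t,A_t\rangle=\varepsilon\,\mathbb Er_t.$$
Under the law $P_0$, draw $g_t$ uniformly, so that $x_t$ is independent of $u$. The chain rule and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(P\|P_0)\le2\varepsilon^2T\le\Lambda/4.$$

Two boundary points at angle $\theta\in[0,\pi]$ and distance $\delta$ satisfy $\sinh(\delta/2)=\sinh R\,\sin(\theta/2)$. If both lie within $R/2$ of $x_t$, then $\theta/\pi\le\sin(\theta/2)\le e^{-\Lambda}$. Hence $P_0(r_t\le R/2)\le e^{-\Lambda}$.

Suppose that $P(r_t\le R/2)\ge7/8$. The binary entropy of such a probability is below $0.38$ nats. Data processing and $\Lambda\ge\log2$ would then give
$$\mathrm{KL}(P\|P_0)\ge\tfrac78\Lambda-0.38>\Lambda/4,$$
a contradiction. So $\mathbb Er_t\ge D/32$ for every $t$. Some realization therefore has
$$\sum_t\langle g_t,A_t\rangle\ge\frac{\varepsilon TD}{32}\ge\frac{GD}{300}\min\{T,\sqrt{\zeta T}\}.\qquad∎$$

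*Proof of Proposition 2.* We choose all $g_t$ tangent to one diameter of $\mathcal X$, parametrized by arclength $s\in[-R,R]$. Method (2) becomes the scalar recursion
$$s_1=0,\qquad s_{t+1}=\operatorname{clip}_{[-R,R]}(s_t-\eta m_t),\qquad g_t=m_{t-1}+B(m_t-m_{t-1}).$$
We may prescribe $m_t$ freely, as long as $|g_t|\le1$. Put
$$\zeta_R=R\coth R\in[\zeta/2,\zeta],\qquad\tau=\tanh R,\qquad\eta_*=\frac R{\sqrt{\zeta_RBT}}.$$
The assumption on $T$ gives $\eta_*B\le\tau$ and $\sqrt{\zeta_RBT}\le T$. In each of three cases, we obtain an absolute constant times $R\sqrt{\zeta_RBT}$.

• *Small steps: $\eta\le\eta_*$.* Take $g_t=1$, and let $u$ be the endpoint $s=-R$. Round $t$ contributes $s_t+R\ge(R-\eta(t-1))_+$. The total is at least
$$\frac R2\min\Big\{T,\frac R{2\eta}\Big\}\ge\frac R4\sqrt{\zeta_RBT}.$$

In the other two cases, let $u$ be an endpoint of the perpendicular diameter. Let $r(s)$ be the distance from the point $s$ to $u$, and let $\Phi=r^2/2$. Then $\langle g_t,A_t\rangle=g_t\Phi'(s_t)$. From $\cosh r=\cosh R\cosh s$, we get
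$$\Phi'(s)=r\coth r\,\tanh s.$$
Since $r\coth r$ increases with $|s|$, we have $\Phi''\ge\zeta_R/\cosh^2s\ge\zeta_R/3$ for $|s|\le1$.

• *Medium steps: $\eta_*<\eta\le\tau B$.* Let
$$b=2\big\lfloor\min\{B,\sqrt{\tau B/\eta}\}\big\rfloor\ge2,\qquad a=\frac b{6B}.$$
Take $m_t=a\sin(\pi t/b)$ for as many full periods as fit into $T$ rounds, and $m_t=0$ afterwards. Since $2b\le4B\le T$, the periods cover at least $T/2$ rounds. We have
$$|g_t|\le a(1+\pi B/b)<1,\qquad|s_t|\le\eta ab\le\tau\le\min\{1,R\}.$$
So no clipping occurs, and both $m$ and $s$ return to zero after each period. The lower bound on $\Phi''$ gives
$$m_t\Phi'(s_t)\ge\frac{\Phi(s_t)-\Phi(s_{t+1})}\eta+\frac{\zeta_R}6\eta m_t^2,\qquad m_t\big(\Phi'(s_t)-\Phi'(s_{t+1})\big)\ge\frac{\zeta_R}3\eta m_t^2.$$
Substituting these into (4) and using $\sum_tm_t^2\ge a^2T/4$, the total is at least
$$\frac{\zeta_RB\eta a^2T}{24}=\frac{\zeta_R\eta b^2T}{864B}\ge\frac{\zeta_RT}{864}\min\{\eta B,\tau\}\ge\frac R{864}\sqrt{\zeta_RBT}.$$

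• *Large steps: $\eta>\tau B$.* Take $m_1=1/(4B)$ and $m_t=(-1)^{t-1}/(2B)$ for $t\ge2$. Then $g_1=1/4$, and round 1 contributes zero. For $t\ge2$,
$$s_t=(-1)^{t-1}\min\{\eta/(4B),R\},$$
and $g_t$ has the same sign, with $\frac12\le|g_t|\le1$. Each such round contributes at least $\frac12\zeta_R\tanh(\tau/4)\ge R/10$. The total is at least $RT/20\ge\frac R{20}\sqrt{\zeta_RBT}$. ∎
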